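# A Classification of Universal Transport Classes for Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport-based personalization maps each client's features to a common distribution and applies a shared classifier there. The approach is attractive because a rich class of maps can align any feature distributions. It is justified when aligning the features also aligns the labels. We determine when these two properties are compatible, with no smoothness or parametric assumption on the maps. First, we show that a group of maps able to align all densities leaves invariant only the ranks of one scalar score, in one of five possible forms. Second, we classify the universal classes for which a vanishing Wasserstein penalty aligns the labels: they consist of monotone rearrangements along a space-filling order. In dimension at least two, no such class contains the translations. Third, for every universal group we determine the minimax error of personalization at every sample size, up to one unlabeled sample. Finally, we show that the best rate of label-free alignment over all universal classes is $m^{-1/(2d)}$.

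## 1 Introduction

Clients in a federated network may have very different data distributions and still share a prediction task. Farnia, Reisizadeh, Pedarsani and Jadbabaie [1] model this situation by client-specific maps, drawn from a known class $\Psi$, that send all labeled distributions to a common one. Their method, FedOT, learns the maps with an optimal transport penalty on the feature distributions.

Two properties of $\Psi$ matter for this program. The first is *universality*: the class should be able to align the feature distributions however far apart they are. Remark 1 of [1] obtains such maps from Brenier's theorem. The second is *soundness*: a small distance between the transported features should imply a small distance between the transported labeled distributions. The proof of Theorem 3 of [1] uses this implication without deriving it. That paper closes by asking for information-theoretic lower bounds.

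Individual classes are known to lack one property or the other. This leaves open whether some better class, perhaps one not yet invented, has both. We answer the question for all classes of invertible maps that preserve null sets. Our contributions are the following.

- **Invariants (Theorem 1).** The invariant statistics of a universal group are the ranks of one score, read on a line or a circle, with or without orientation, or else are trivial.
- **Sound classes (Theorem 2).** A universal class is sound exactly when its maps are increasing for a space-filling score.
- **Minimax prediction (Theorem 3).** Under a universal group, no algorithm and no number of other clients improves on a rank procedure that is given one extra unlabeled sample.
- **Minimax alignment (Theorem 4).** We characterize the universal classes that can be learned without labels, and find the best possible rate.

**Related Work on Alignment and Identifiability.** Tasks related by a group of transformations were studied in [2]. Examples in which matching marginals fails are classical [3, 4], while optimal transport does recover certain affine shifts [5]. The closest results are those of Xi and Bloem-Reddy [6] and De Lara and Ganassali [7]. The former give a criterion for exact identifiability and verify it for triangular maps. The latter compare the Brenier, quantile-preserving and Knothe–Rosenblatt matchings. Recent work obtains identifiability with the help of a paired sample or of covariates [8, 9]. These works analyze given classes, whereas we find all the classes with the required property. Multivariate ranks based on transport appear in [10], and matching along the Hilbert curve in [11].

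**Related Work on Invariance and Order.** Our main external tool is Cameron's classification of highly homogeneous permutation groups [12]. Ackerman, Freer, Kwiatkowska and Patel [13] combined it with reweighting of measures to classify the countable structures that have a unique exchangeable law. Our use of it follows that idea. The polarization step goes back to Halmos [14]. Reducing an algorithm to an order-invariant one by Ramsey's theorem is a known technique [15, 16], and Yu and Chow [17] proved a one-dimensional minimax reduction of the same kind.

## 2 Universal Transport Classes and Their Invariants

Let $\mathcal X\subseteq\mathbb R^d$ be open and nonempty. Write $\mathcal D$ for the laws on $\mathcal X$ with a density, and $\mathcal D_+$ for those whose density is positive almost everywhere (a.e.). The norm $\|\cdot\|$ is the $L^1$ norm of densities.

A *shift* is an invertible measurable map of $\mathcal X$, defined up to null sets, such that it and its inverse preserve null sets. We write $gP$ for the pushforward of $P$. Shifts act on tuples coordinatewise. Every class of shifts is assumed to contain the identity.

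**Definition 1.** A class $\Psi$ is *universal*, with target $Q\in\mathcal D_+$, if $\inf_{\psi\in\Psi}\|\psi P-Q\|=0$ for every $P\in\mathcal D$.

Brenier maps, increasing triangular maps and diffeomorphisms of $\mathbb R^d$ all form universal classes. Shifts preserve $\|\cdot\|$. Hence a group is universal exactly when all its orbits are dense in $\mathcal D$, and its target can then be chosen freely.

Throughout, the variables $Z$, with or without subscripts, are independent with law $Q$. A *score* is a measurable $\tau:\mathcal X\to[0,1]$ with $\tau(Z)$ uniform. Let $R_N(x_1,\dots,x_N)$ be the rank vector of $(\tau(x_1),\dots,\tau(x_N))$, taken modulo one of the following groups $H_N$ of permutations of the ranks.

| Type | $H_N$ is generated by | $R_N$ records |
|---|---|---|
| I | the identity | the linear order |
| II | $r\mapsto N+1-r$ | the linear order up to reversal |
| III | $r\mapsto r+1 \bmod N$ | the cyclic order |
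| IV | both maps | the cyclic order up to reversal |
| V | all permutations | nothing |

A function $F$ on $\mathcal X^N$ is *$G$-invariant* if $F\circ g=F$ a.e. for each $g\in G$.

**Theorem 1.** *Every universal group $G$ has a score $\tau$ and a unique type such that, for all $N$, the measurable $G$-invariant functions on $\mathcal X^N$ are exactly the functions of $R_N$, up to null sets. In types I–IV, each $g\in G$ satisfies $\tau\circ g=\bar g\circ\tau$ a.e. for a homeomorphism $\bar g$ of the circle $\mathbb R/\mathbb Z$.*

All proofs are given in the Appendix.

**Example 1.** The increasing triangular maps have type I, and $\tau$ orders points by their first coordinate.

**Example 2.** Call a score *space-filling* if it is injective on a set of full measure and continuous at almost every point. The inverse of the Hilbert curve on the cube is an example. Call a shift *$\tau$-increasing* if it preserves the order of the scores of almost every pair. For a space-filling score, these shifts form a universal group of type I. Indeed, if $X\sim P\in\mathcal D_+$ and $C$ is the distribution function of $\tau(X)$, then $\tau^{-1}\circ C\circ\tau$ sends $P$ to $Q$. Adding the reflection, the rotations, both, or all shifts gives the other four types.

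**Corollary 1.** *Suppose that a universal group on $\mathbb R^d$ contains the translations. Then either it has type V, or $\tau$ is a function of one linear form $\langle\theta,x\rangle$. If $d\ge2$ and it also contains the rotations, it has type V.*

## 3 FedOT with a Universal Transport Class

### 3.1 Federated Learning Setting

As in [1], client $i$ samples from the law of $(X_i,Y_i)$. There are unknown maps $\psi_i^*\in\Psi$ for which the law of $(\psi_i^*(X_i),Y_i)$ does not depend on $i$. We take binary labels and feature laws in $\mathcal D_+$. Any two clients are then related by

$$(X_2,Y_2)\overset{\rm dist}{=}(gX_1,Y_1),\qquad g=(\psi_2^*)^{-1}\psi_1^*\in\Psi^{-1}\Psi .$$

Let $W$ be the optimal transport cost for $\rho(x,x')=\min\{|x-x'|,1\}$. It metrizes weak convergence. On a bounded domain it tends to zero exactly when either two-client penalty of [1] does.

### 3.2 When the Transport Penalty Aligns the Labels

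We hold the first client fixed, so that the penalty cannot be reduced by collapsing both clients.

**Definition 2.** A class $\Psi$ is *sound* if, for every pair of clients as above and every sequence $\psi_k\in\Psi$,

$$W(P_{\psi_k(X_2)},P_{X_1})\to0\quad\Longrightarrow\quad(\psi_k(X_2),Y_2)\to(X_1,Y_1)\text{ in law}.$$

This is a qualitative form of the implication used in [1]. It asks for no rate and no uniformity over clients. The next theorem does not assume that $\Psi$ is a group.

**Theorem 2.** *A universal class $\Psi$ is sound if and only if there is a space-filling score $\tau$ such that every $\psi\in\Psi$ is $\tau$-increasing. In particular, on $\mathbb R^d$ with $d\ge2$, no universal class that contains the translations is sound.*

**Remark 1.** Consider growing classes $\Psi_1\subset\Psi_2\subset\cdots$ on $\mathbb R^d$, $d\ge2$, such as invertible networks of increasing size. Suppose that their union is universal and contains the translations. By Theorem 2, any bound on label misalignment in terms of the penalty must degenerate along the sequence. This holds even for triangular maps, although they are exactly identifiable [6].

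Theorem 2 also characterizes monotone rearrangement among all ways of matching distributions.

**Corollary 2.** *Suppose that a rule assigns to all $P,P'\in\mathcal D_+$ a shift $T_{P,P'}$ sending $P$ to $P'$. Consider three properties:*

1. *Composition: $T_{P',P''}T_{P,P'}=T_{P,P''}$.*
2. *Reweighting: if $T=T_{P,P'}$, then $T_{S,TS}=T$ for every $S\in\mathcal D_+$.*
3. *Continuity: if $W(P_k,P)\to0$, then $T_{P,P_k}\to\mathrm{id}$ in probability.*

*All three hold if and only if the rule is monotone rearrangement along a fixed space-filling score.*

On the cube, each of the three standard matchings has two of these properties. Brenier maps have 2 and 3. Brenier maps routed through a fixed reference law have 1 and 3. Knothe–Rosenblatt maps have 1 and 2.

## 4 Generalization Limits of Transport-Based Personalization

### 4.1 Prediction Guarantees

We now allow any algorithm, including those that use the client's labels. Let the class be a universal group $G$, and let $\mu$ be the shared law of $(Z,Y)$. A client observes features $gZ_i$ for an unknown $g\in G$. It has $m$ labeled samples and $u$ unlabeled samples, and must label one test point.

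We reveal $\mu$ to the client. Lower bounds then apply to networks of every size, since the client could simulate its peers. Define

$$\mathcal E(m,u)=\inf_{\text{procedures}}\ \sup_{g\in G}\ \Pr(\text{error}),$$

where procedures may be randomized. Let $\mathcal E^{\rm rank}(m,u)$ be the least error of a procedure that sees the features only through $R_{m+u+1}$. The error of such a procedure does not depend on $g$.

The following proposition is a Hunt–Stein principle that needs no amenability assumption.

**Proposition 1.** *Let $F:\mathcal X^M\to\mathbb R^q$ be bounded and measurable, let $\mathbf Z=(Z_1,\dots,Z_M)$, and let $\varepsilon>0$. There are $g_1,\dots,g_L\in G$ and a function $F^*$ of $R_{M+1}$, with values in the convex hull of the range of $F$, such that*

$$\mathbb E\Big|\frac1L\sum_{l=1}^LF(g_l\mathbf Z)-\mathbb E\big[F^*(Z_*,\mathbf Z)\mid\mathbf Z\big]\Big|\le\varepsilon .$$

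For a statistic $S$ of $Z$, let $e(S)=\mathbb E\min_y\Pr(Y=y\mid S)$ be its Bayes error. Let $e_0=\min_y\Pr(Y=y)$ be the error of guessing the likelier label.

**Theorem 3.** *The following hold for every universal group and every shared law $\mu$.*

*(a) For all $m,u\ge0$,*

$$\mathcal E^{\rm rank}(m,u+1)\le\mathcal E(m,u)\le\mathcal E^{\rm rank}(m,u).$$

*(b) The limiting errors are:*

| | I | II | III, IV | V |
|---|---|---|---|---|
| $\lim_{m\to\infty}\mathcal E(m,u)$, any $u$ | $e(\tau)$ | $e(\tau)$ | $e(\tau)$ | $e_0$ |
| $\lim_{u\to\infty}\mathcal E(0,u)$ | $e(\tau)$ | $e(\lvert\tau-\frac12\rvert)$ | $e_0$ | $e_0$ |

*(c) For every $\delta>0$, the first row remains a lower bound for all $m,u$ when the shifts are restricted to $W(gQ,Q)<\delta$.*

The first row is attained by a purely local rule. The network therefore cannot lower the limiting worst-case error. It can make the client's labels unnecessary, and it does so for all $\mu$ only in type I. By Corollary 1, a universal group that contains the translations permits nothing beyond single-index prediction. Part (c) shows that this obstruction persists when the feature distributions are arbitrarily close.

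### 4.2 Alignment Guarantees

Let $Q$ be uniform on $(0,1)^d$. Let $\Psi$ be any universal class with target $Q$, not necessarily a group. One client has the known feature law $Q$. A second client must map its points back to the first from $m$ unlabeled samples. Its minimax error is

$$\mathcal A_m(\Psi)=\inf_F\sup_{g\in\Psi^{-1}\Psi}\mathbb E\,|F(gZ_1,\dots,gZ_m)-Z_1| .$$

**Theorem 4.** *We have $\mathcal A_m(\Psi)\to0$ if and only if all maps in $\Psi$ are $\tau$-increasing for one score $\tau$ that is injective on a set of full measure. In that case $\mathcal A_m(\Psi)\ge c_d\,m^{-1/(2d)}$ for all $m\ge1$. For the Hilbert score, $\mathcal A_m(\Psi)\le C_d\,m^{-1/(2d)}$. The positive constants depend only on $d$.*

## 5 Conclusion

A universal group of transport maps leaves at most one real feature usable across clients in the worst case. A universal class is sound for the Wasserstein penalty only when that feature encodes the whole input along a space-filling order. In several dimensions, restricting the shifts is therefore necessary for transport-based personalization, unless one accepts such maps.

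Our lower bounds use shifts of unbounded complexity, so they do not give the rate for a fixed parametric class. They also leave open the classification for stronger penalties, such as total variation.

## Appendix

### A.1 Useful lemmas

Say that $g_k\to g$ *strongly* if $\|g_kP-gP\|\to0$ for all $P\in\mathcal D$. This is the strong operator topology on a group of surjective isometries of $L^1(\mathcal X)$. It makes the shifts a separable metrizable topological group.

**Lemma 1.** *(a) If $g_k\to g$ strongly and $F$ is bounded and measurable on $\mathcal X^N$, then $F\circ g_k\to F\circ g$ in $L^2(Q^N)$. In particular, $g_k\to g$ in probability.*

*(b) If $\|g_kQ-Q\|\to0$ and $g_k\to\mathrm{id}$ in probability, then $g_k\to\mathrm{id}$ strongly.*

*Proof.* (a) Products of densities span a dense subspace of $L^1(\mathcal X^N)$, so $F\circ g_k\to F\circ g$ weak-$*$. Applying this also to $|F|^2$ gives convergence in norm.

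(b) For bounded Lipschitz $w$,

$$\|g_k(wQ)-wQ\|\le\int|w-w\circ g_k|\,dQ+\sup|w|\,\|g_kQ-Q\|\to0 .$$

The measures $wQ$ are dense in $L^1$. ∎

**Lemma 2.** *Let $\Psi$ be universal with target $Q$. Suppose that, for all $g\in\Psi^{-1}\Psi$ and $\psi_k\in\Psi$, the convergence $\|\psi_kgQ-Q\|\to0$ implies $\psi_kg\to\mathrm{id}$ in probability. Then the strong closure $\overline\Psi$ is a universal group.*

*Proof.* For each such $g$, universality supplies $\psi_k$ with $\|\psi_kgQ-Q\|\to0$. By Lemma 1(b), $\psi_k\to g^{-1}$ strongly. The set $\Psi^{-1}\Psi$ is closed under inversion, so it lies in $\overline\Psi$. By continuity, $\overline\Psi^{-1}\overline\Psi\subseteq\overline\Psi$. ∎

From now on, $G$ is a universal group and $G_0$ is a countable dense subgroup. By Lemma 1(a), they have the same invariant functions. For an index tuple $\mathbf i$, write $\mathbf a_{\mathbf i}=(a_{i_1},\dots,a_{i_M})$. The next lemma lets a shift of $Q$ imitate a finite sample.

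**Lemma 3.** *Fix countably many measurable Euclidean-valued functions, each defined on some power of $\mathcal X$. For almost every $\mathbf a\in\mathcal X^N$ there are $g_k\in G$ and $J_k:\mathcal X\to[N]$, with $J_k(Z)$ uniform, having the following property. For each of the given functions $F$ and each $h\in G_0$,*

$$\big[F(hg_k\mathbf Z)-F(h\mathbf a_{J_k(\mathbf Z)})\big]\,\mathbf 1\{J_k(\mathbf Z)\text{ has distinct entries}\}\to0\quad\text{in probability}.$$

*Proof.* For almost every $\mathbf a$, every tuple of distinct entries is a point of approximate continuity of every $F\circ h$. Let $P_k$ be uniform on the union of the balls $B(a_j,1/k)$, for large $k$. Choose $g_k$ with $\|g_kQ-P_k\|\le1/k$, and let $J_k(z)$ be the index of the entry nearest to $g_kz$. Changing $J_k$ on a set of vanishing probability makes it exactly uniform. A product of $M$ such balls occupies a fixed fraction of a ball in $\mathbb R^{dM}$, so approximate continuity gives the claim. ∎

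### A.2 Proof of Theorem 1

We use the following result [12, Theorem 6.1]; see also [13, Theorem 2.20].

**Cameron's theorem.** *Suppose that a permutation group of a countably infinite set is transitive on the $N$-element subsets for every $N$. Then there are a linear order on the set and one of the five types with the following property. Two $N$-tuples of distinct elements lie in the same orbit exactly when their rank vectors agree modulo $H_N$.*

**Step 1: there are finitely many invariant sets.** Let $E\subseteq\mathcal X^N$ be invariant, and put $c=Q^N(E)$. Then $P^N(E)=c$ on the orbit of $Q$, and by density for all $P\in\mathcal D$. Hence

$$\Big(\sum_{i=1}^N\theta_iP_i\Big)^{\otimes N}(E)=c\Big(\sum_{i=1}^N\theta_i\Big)^N\qquad(\theta_i\ge0,\ P_i\in\mathcal D).$$

Compare the coefficients of $\theta_1\cdots\theta_N$. Since the $P_i$ are arbitrary,

$$\sum_{p\in S_N}\mathbf 1_E(\mathbf x_p)=N!\,c\quad\text{a.e.}\tag{1}$$

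Thus every non-null invariant set has measure at least $1/N!$, and the invariant $\sigma$-algebra is generated by finitely many atoms. Call these atoms *patterns*. By (1), almost every tuple has a rearrangement in any prescribed pattern.

If $B$ is a non-null subset of a pattern $E$, then $\bigcup_{h\in G_0}h^{-1}B$ is invariant. Therefore

$$\text{almost every }\mathbf a\in E\text{ satisfies }h\mathbf a\in B\text{ for some }h\in G_0.\tag{2}$$

**Step 2: a permutation group.** Assign to each tuple $\mathbf i$ of distinct positive integers the pattern of $\mathbf Z_{\mathbf i}$. Preimages of invariant sets under coordinate maps are invariant. So, almost surely, the pattern of a tuple determines the patterns of all its rearranged subtuples.

Suppose that a pattern $E\subseteq\mathcal X^{N+1}$ lies over the pattern $E'\subseteq\mathcal X^N$. The set of $\mathbf x$ whose section $E_{\mathbf x}$ is non-null is invariant, because shifts preserve null sets. It is non-null and contained in $E'$, so it equals $E'$. Hence, almost surely, every index tuple with pattern $E'$ extends to one with pattern $E$.

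Let $A$ be the group of pattern-preserving permutations of $\mathbb N$. By the back-and-forth construction, any two tuples with the same pattern lie in the same $A$-orbit. By Step 1, $A$ is transitive on $N$-element subsets for every $N$. Cameron's theorem therefore applies. The type is not random and is unique, because the number of patterns is $N!/|H_N|$. In type V any score will do, and the proof is complete.

**Step 3: a measurable score.** In types I–IV, we may choose Cameron's order so that the comparison of $i,j>3$ is a function of the pattern of $(1,2,3,i,j)$. To do so, cut the circle at $1$ in types III and IV, and put $2$ before $3$ in types II and IV.

There are only finitely many such functions, so one of them works with positive probability. Fix values of $Z_1,Z_2,Z_3$ for which it works with positive conditional probability. It then defines a measurable relation $\prec$ on $\mathcal X$. With positive probability, $\prec$ linearly orders $(Z_i)_{i>3}$, and tuples have equal patterns exactly when their ranks agree modulo $H_N$.

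Each of these requirements concerns finitely many sample points. If one failed on a non-null set of tuples, it would almost surely fail on one of infinitely many disjoint blocks of the sample. So all of them hold almost everywhere.

Set $\tau(x)=Q\{y:y\prec x\}$. In a fresh sample of size $N$, the rank of the first point is uniform on $[N]$. After division by $N$, it converges almost surely to the value of $\tau$ at that point. Thus $\tau$ is a score and induces $\prec$ almost everywhere. The patterns are the level sets of $R_N$.

**Step 4: the action on the score.** Fix $g\in G$ and three generic points. Let $\kappa$ be the isometry of the circle that sends the first score to $0$ and puts the second before the third. Define $\kappa'$ in the same way from the scores of their images under $g$. Since $g$ preserves $R_5$, the functions $\kappa\tau$ and $\kappa'\tau g$ induce the same order almost everywhere. Therefore $\kappa\tau=C\circ\kappa'\tau g$, where $C$ is the distribution function of $\kappa'\tau(gZ)$. That law is equivalent to the uniform law, so $C$ is a homeomorphism of $[0,1]$. Take $\bar g=(\kappa')^{-1}C^{-1}\kappa$. ∎

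### A.3 Proof of Corollary 1

Assume that the type is not V. Let $f_b$ be the circle homeomorphism induced by translation by $b$. Then $f_{b+b'}=f_bf_{b'}$, and $f_b=f_{b/2}^2$ preserves orientation. The map $b\mapsto f_b$ is continuous in measure. By monotonicity it is continuous in the uniform topology.

By Fubini's theorem there are $x_0,t_0$ with $\tau(x_0+b)=f_b(t_0)$ for almost every $b$. The stabilizer $L$ of $t_0$ is a closed subgroup, and $\mathbb R^d/L$ injects continuously into the circle. A two-dimensional disc admits no such injection, so $L$ contains a hyperplane $\theta^\perp$. Hence $\tau$ is a function of $\langle\theta,x\rangle$.

If $d\ge2$, take a rotation $g$ with $g^\top\theta$ not parallel to $\theta$. If $g\in G$, then $\tau=\bar g^{-1}\tau g$ is also a function of $\langle g^\top\theta,x\rangle$. This makes $\tau$ constant, which is impossible. ∎

### A.4 Proof of Theorem 2

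Soundness is equivalent to the following statement, for all $P\in\mathcal D_+$, $g\in\Psi^{-1}\Psi$ and $\psi_k\in\Psi$:

$$W(\psi_kgP,P)\to0\quad\Longrightarrow\quad\psi_kg\to\mathrm{id}\text{ in probability}.\tag{3}$$

Clearly (3) implies soundness. Conversely, the label $Y_1=\mathbf 1\{X_1\in D\}$ gives $\Pr(X_1\in D,\ \psi_kgX_1\notin D)\to0$ for each dyadic cube $D$, and this proves (3).

**Sufficiency.** The maps $g_k=\psi_kg$ are $\tau$-increasing. Let $X\sim P$, and suppose that $g_kX\to X$ in law. Let $C_k$ and $C$ be the distribution functions of $\tau(g_kX)$ and $\tau(X)$. The function $C$ is a homeomorphism of $[0,1]$. Since $\tau$ is a.e. continuous, $C_k\to C$ uniformly.

Order preservation gives $C_k(\tau(g_kX))=C(\tau(X))$, so $\tau(g_kX)\to\tau(X)$ in probability. Every subsequential limit $(X,X')$ in law of $(X,g_kX)$ thus has marginals $P$ and satisfies $\tau(X')=\tau(X)$. Injectivity gives $X'=X$, which proves (3).

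**Necessity.** By (3) and Lemma 2, $G=\overline\Psi$ is a universal group. Let $\tau$ be its score. Elements of $G$ are limits in probability of elements of $\Psi$. So (3) with $g=\mathrm{id}$ shows that for each $\varepsilon>0$ there is $\delta>0$ such that

$$g\in G,\quad W(gQ,Q)<\delta\quad\Longrightarrow\quad\mathbb E\rho(gZ,Z)<\varepsilon .\tag{4}$$

*Step 1: samples with the same pattern are close.* Call a tuple *typical* if its empirical law is at $W$-distance less than $\delta$ from $Q$. Apply Lemma 3 to the identity function. If $\mathbf a$ and $h\mathbf a$ are typical, then both $g_k$ and $hg_k$ eventually satisfy the hypothesis of (4). Letting $k\to\infty$ gives

$$\frac1N\sum_i\rho(a_i,ha_i)\le2\varepsilon .$$

Now apply (2) to a countable base of open sets. For almost every pair $(\mathbf a,\mathbf b)$ with the same pattern, $\mathbf b$ lies in the closure of $G_0\mathbf a$. Typicality is an open condition, so the bound holds with $\mathbf b$ in place of $h\mathbf a$ whenever both tuples are typical.

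Let $\mathbf a,\mathbf b$ be independent $Q$-samples of size $N$, each sorted by $\tau$. They are typical with probability tending to one. For $p_N\in H_N$, the tuples $\mathbf a$ and $\mathbf b_{p_N}$ have the same pattern. Since $\varepsilon$ is arbitrary, an independent uniform index $I$ satisfies

$$\mathbb E\rho(a_I,b_{p_N(I)})\to0\qquad\text{for every sequence }p_N\in H_N.\tag{5}$$

Both points in (5) have law $Q$.

*Step 2: the type is I.* Approximating $\tau$ in $L^1(Q)$ by bounded Lipschitz functions, (5) gives $\mathbb E|\tau(a_I)-\tau(b_{p_N(I)})|\to0$. These two scores differ from $I/N$ and $p_N(I)/N$ by $o(1)$ in probability. So $p_N$ can be neither the reversal nor the rotation by $\lfloor N/2\rfloor$. Every type other than I allows one of them. Hence the type is I, and every $g\in G$ is $\tau$-increasing.

*Step 3: the score is injective.* Let $w$ be bounded and Lipschitz, and put $\bar w(t)=\mathbb E[w(Z)\mid\tau(Z)=t]$. Condition on $I$ and all the scores, then apply Cauchy–Schwarz:

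$$\mathbb E[w(a_I)w(b_I)]=\mathbb E[\bar w(\tau(a_I))\,\bar w(\tau(b_I))]\le\int_0^1\bar w^2 .$$

By (5), the left side tends to $\mathbb Ew(Z)^2$. Thus $w=\bar w\circ\tau$ a.e. Using countably many $w$ that separate points shows that $\tau$ is injective on a set of full measure.

*Step 4: the score is a.e. continuous.* Let $P_k\in\mathcal D$ converge weakly to $Q$. Choose $g_k\in G$ with $\|g_kQ-\frac12(Q+P_k)\|\to0$. By (4), $g_k\to\mathrm{id}$ in probability. The distribution function $C_k$ of $\tau(g_kZ)$ satisfies $C_k(\tau(g_kZ))=\tau(Z)$. So, for bounded Lipschitz $w$,

$$\tfrac12\int|w-C_k\circ\tau|\,dQ\le\mathbb E|w(g_kZ)-\tau(Z)|+o(1)\to\int|w-\tau|\,dQ .$$

Letting $w$ approach $\tau$ gives $\int_0^1|C_k(t)-t|\,dt\to0$. It follows that $\int\tau\,dP_k\to\frac12$.

Choose $P_k$ to give mass $Q(D)$ to each dyadic cube $D$ of side $2^{-k}$, placed where $\tau$ is within $1/k$ of its essential supremum on $D\cap\mathcal X$. Repeat with the essential infimum, and subtract:

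$$\sum_DQ(D)\operatorname*{ess\,osc}_{D\cap\mathcal X}\tau\to0 .$$

The essential upper and lower envelopes of $\tau$ therefore agree almost everywhere. The upper envelope is a version of $\tau$, and it is continuous wherever the two agree. So $\tau$ is space-filling.

Finally, a function of one linear form is not injective on a set of full measure when $d\ge2$. Corollary 1 gives the last assertion. ∎

### A.5 Proof of Corollary 2

Property 1 gives $T_{P,P}=\mathrm{id}$ and $T_{P',P}=T_{P,P'}^{-1}$. By property 2, each map $T$ of the rule equals $T_{P,TP}$ for every $P$. By property 1 again, these maps form a group, which is clearly universal. Property 3 is then statement (3), so Theorem 2 applies.

Conversely, for a space-filling score, the $\tau$-increasing shift between two laws in $\mathcal D_+$ is unique. This gives properties 1 and 2, and Theorem 2 gives property 3. ∎

### A.6 Proof of Proposition 1

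By uniform approximation, we may assume that $F$ takes finitely many values. Fix a large $N$.

**Step 1: a construction.** Let $B$ be any non-null set of $N$-tuples with increasing scores on which $F(\mathbf b_{\mathbf i})$ is a constant $c_{\mathbf i}$ for each $M$-tuple $\mathbf i$ of distinct indices.

For $p\in H_N$, the set $\{\mathbf b_p:\mathbf b\in B\}$ lies in the same pattern as $B$. By (2), for almost every $\mathbf a\in B$ there are $h_p\in G_0$ that send $\mathbf a$ into these sets. Then $F(h_p\mathbf a_{\mathbf i})=c_{p\mathbf i}$.

Apply Lemma 3 to $F$, $R_{M+1}$, $\tau$ and the identity. Take $k$ large, and write $g=g_k$, $\mathbf J=J_k(\mathbf Z)$ and $J_*=J_k(Z_*)$. With probability at least $1-(M+1)^2/N$, these indices are distinct and

$$F(h_pg\mathbf Z)=c_{p\mathbf J}\ \text{ for all }p\in H_N,\qquad R_{M+1}(Z_*,\mathbf Z)=R_{M+1}(a_{J_*},\mathbf a_{\mathbf J}).\tag{6}$$

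The second identity uses the invariance of $R_{M+1}$ under $g$.

**Step 2: the choice of $B$.** Color each set of $M$ points by the values of $F$ on its $M!$ arrangements, indexed by their rank vectors. By Ramsey's theorem, every sufficiently large finite sample contains $N$ points all of whose $M$-subsets have the same color. There are finitely many colors and subsets. So we can choose a non-null $B$ with $c_{\mathbf i}=\Phi(\operatorname{rank}\mathbf i)$ for one function $\Phi$.

**Step 3: averaging.** Average the first identity in (6) over $p\in H_N$.

In types I, II and V, the result is the average of $\Phi$ over the $H_M$-orbit of $\operatorname{rank}\mathbf J$. By the second identity, this is a function $F^*$ of $R_M(\mathbf Z)$.

In types III and IV, a uniform rotation amounts to cutting the cycle $[N]$ at an independent uniform position. We may take that position to be $J_*$. Define $F^*(Z_*,\mathbf Z)$ by cutting the circle of scores at $\tau(Z_*)$ and evaluating $\Phi$ on the resulting order. In type IV, average over the two directions. This is a function of $R_{M+1}$, and by (6) it agrees with the cut at $J_*$.

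In all cases the shifts $h_pg$ give the required approximation with error $O(M^2/N)$. Take $N$ large. ∎

### A.7 Proof of Theorem 3

**(a)** The upper bound holds because ranks are invariant. For the lower bound, put $M=m+u+1$. View a procedure as a vector-valued function $F$ of the $M$ features, listing the probability of predicting $1$ for each possible string of training labels. Its error under $g$ is the error of $F\circ g$ under the identity. Error is affine in the procedure and continuous in $L^1(Q^M)$. By Proposition 1, the worst-case error of $F$ is at least the error of some $F^*$, up to an arbitrarily small amount. That $F^*$ is a rank procedure with the extra unlabeled sample $Z_*$.

**(b)** Let $(Z_0,Y_0)$ be the test pair. A rank procedure uses only $\tau(Z_0)$ and variables independent of the test pair. In type V it does not use $\tau(Z_0)$ either. With (a), this gives the lower bounds in the first row.

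For the matching bound in types I–IV, put $\eta(t)=\Pr(Y=1\mid\tau(Z)=t)$. Average the labels of the $\lfloor\sqrt m\rfloor$ labeled neighbors on each side of the test point in the cyclic order. Given the scores, these labels are independent with means given by $\eta$. Each neighbor's score is uniform by rotation invariance, and the neighbors approach $\tau(Z_0)$ in probability. Approximating $\eta$ in $L^1$ by continuous functions on the circle shows that the average tends to $\eta(\tau(Z_0))$ in $L^1$. Thresholding at $\frac12$ attains $e(\tau)$. In type V, the majority of the training labels attains $e_0$.

For the second row, let $\kappa$ be the identity in type I, a fair choice between the identity and $t\mapsto1-t$ in type II, and a uniform rotation otherwise. Applying $\kappa$ to all scores leaves $R_{u+1}$ unchanged. The transformed training scores are independent of $(\kappa\tau(Z_0),Y_0)$. So the error is at least the Bayes error given $\kappa\tau(Z_0)$, which is the stated entry.

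Conversely, the normalized rank of the test point consistently estimates $\tau(Z_0)$ in type I. Its distance from $\frac12$ consistently estimates $|\tau(Z_0)-\frac12|$ in type II. Applying continuous $[0,1]$-valued approximations of the Bayes rules attains these two entries. A constant prediction attains the others.

**(c)** Approximate the procedure $F$ by a finite-valued one. For large $N$, the sorted tuples whose empirical law is within distance less than $\delta$ of $Q$ form a non-null set. Choose $B$ inside it in Step 1 of A.6. This is possible because only finitely many arrays $(c_{\mathbf i})$ exist.

As $k\to\infty$, the law $h_pg_kQ$ tends to the empirical law of a member of $B$. So all the shifts $h_pg$ satisfy the restriction for large $k$. By (6), their average error is, up to $O(M^2/N)$, that of the procedure $|H_N|^{-1}\sum_pc_{p\mathbf J}$.

In type V this procedure does not depend on the distinct indices $\mathbf J$. In the other types, Lemma 3 applied to $\tau$ shows that $J_k(Z)$ agrees, with probability tending to one, with a function of $\tau(g_kZ)=\bar g_k(\tau(Z))$. The argument for the first row of (b) now applies. Let $k$ and then $N$ tend to infinity. ∎

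### A.8 Proof of Theorem 4

We may assume that estimators take values in the closed cube. Suppose that $\mathcal A_m\to0$, and take estimators $F_m$ with worst-case errors $\varepsilon_m\to0$.

Let $g\in\Psi^{-1}\Psi$ and $\|\psi_kgQ-Q\|\to0$. Then $\|\psi_k^{-1}Q-gQ\|\to0$. The estimator $F_m$ approximates $g^{-1}$ under $gQ$, and it approximates $\psi_k$ under $\psi_k^{-1}Q$. For each fixed $m$, it follows that

$$\limsup_k\mathbb E|\psi_kgZ-Z|\le2\varepsilon_m .$$

By Lemma 2, $G=\overline\Psi$ is a universal group. By Lemma 1(a), the supremum that defines $\mathcal A_m$ may be taken over $G$. Proposition 1 and Jensen's inequality give

$$\mathcal A_m\ge\inf_{F^*}\mathbb E\,\big|F^*\big(R_{m+1}(Z_*,Z_1,\dots,Z_m)\big)-Z_1\big| .\tag{7}$$

Conditioning on $Z_1$ shows that $Z_1$ is an $L^1$ limit of functions of $\tau(Z_1)$. Hence $Z_1=\phi(\tau(Z_1))$, where $\phi$ is an a.e. inverse of $\tau$. In types II–V, either the reflection or the half-turn $\kappa$ of the scores leaves every $R_N$ unchanged. Then (7) would force $\phi=\phi\circ\kappa$ a.e., contradicting $\tau\circ\phi=\mathrm{id}$. So the type is I, which proves necessity.

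For the lower bound, put $N=m+1$ and condition on the rank vector. If $Z_1$ has rank $r$, its score has the $\mathrm{Beta}(r,N+1-r)$ law. For $N/4\le r\le3N/4$, Stirling's formula bounds this density by $C\sqrt N$. The conditional density of $Z_1$ on the cube has the same bound. Thus every ball of radius $c_dN^{-1/(2d)}$ has conditional probability at most $\frac12$. These ranks occur with probability bounded away from zero, so (7) gives the stated bound.

Conversely, suppose that the maps are $\tau$-increasing and that $\tau$ has an a.e. inverse $\phi$. The client observes the rank $r$ of $Z_1$ among its $m$ points. The estimate $\hat t=r/(m+1)$ satisfies $\mathbb E|\hat t-\tau(Z_1)|\le m^{-1/2}$. Applying continuous $L^1$ approximations of $\phi$ to $\hat t$ gives $\mathcal A_m\to0$. The Hilbert curve $\phi$ is $1/d$-Hölder, so in that case Jensen's inequality gives $\mathbb E|\phi(\hat t)-Z_1|\le C_d\,m^{-1/(2d)}$. ∎
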